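\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{times}
\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\aff}{\operatorname{aff}}
\newcommand{\clip}{\operatorname{clip}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\title{Order Optimal Confidence and Fault Tolerance\\ in One-Shot Distributed Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In one-shot distributed learning, each of $m$ identical machines observes $n$ i.i.d.\ convex losses on a $d$-dimensional cube and sends $b$ bits to a server, which estimates the minimizer of the expected loss. For $d\ge3$ and $b=O(\log mn)$, the Multi-Resolution Estimator (MRE) of Sharifnassab, Salehkaleybar and Golestani attains the optimal error $\tilde O(m^{-1/d}n^{-1/2})$ with failure probability $\exp(-\Omega(\log^2 mn))$. We determine how far this guarantee can be strengthened. If the failure probability must be $e^{-L}$ and $k\ge0$ machines may send forged signals, the optimal error is, up to logarithmic factors,
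\[
\frac1{\sqrt n}\left[\beta+\frac1{(mb)^{1/d}}+\Big(\frac{\beta^2}{nb}\Big)^{1/d}\right],
\qquad \beta=\sqrt{\frac Lm}+\frac km ,
\]
for $L$ and $k$ up to a constant fraction of $m$. In particular, the error of MRE is attainable with $L$ as large as $\min\{n,m^{1-2/d}\}$ and $k$ as large as $\min\{\sqrt{mn},m^{1-1/d}\}$, and no larger, again up to logarithmic factors. The signals of MRE itself support only poly-logarithmic $L$ and $k$, whatever the server does with them.
\end{abstract}

\section{Introduction}
A learning system that hears from each device only once cannot repair a bad outcome. If the few messages that matter are lost to chance or come from a dishonest device, the server has no later round in which to ask again. The probability of a large error, and the number of false messages that the system can absorb, are therefore basic measures of such a system.

We study both in the model of \citet{ssg19}. An unknown distribution $P$ generates smooth convex functions on $[-1,1]^d$. Each of $m$ identical machines draws $n$ of them and sends one $b$-bit signal, and a server estimates the minimizer $\theta^*$ of the expected loss. We ask for the best accuracy that holds with probability $1-e^{-L}$ when up to $k$ signals are forged. The case $k=0$ is exactly the original model. We
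\begin{itemize}
\item[a)] prove a lower bound for all algorithms, which contains a new term of order $n^{-1/2-1/d}(\beta^2/b)^{1/d}$, where $\beta=\sqrt{L/m}+k/m$ (cf.\ Theorem~\ref{th:lower});
\item[b)] construct an algorithm that meets this bound up to logarithmic factors, as soon as $b$ exceeds a constant multiple of $\log mn$ (cf.\ Theorem~\ref{th:upper}).
\end{itemize}

\subsection{Background}
For losses with Lipschitz Hessians, averaging the local minimizers gives error $O(1/\sqrt{mn}+1/n)$ \citep{zdw12}. \citet{ssg19} assumed only Lipschitz gradients. Their algorithm MRE-C-$\log$, which we call MRE, uses $O(\log mn)$ bits per signal. Its error is $\tilde O(m^{-1/\max(d,2)}n^{-1/2})$ except with probability $\exp(-\Omega(\log^2mn))$. \citet{ssg21} extended it to longer signals with the same failure probability, and showed that every algorithm has error $\tilde\Omega\big((mn)^{-1/2}+n^{-1/2}(mb)^{-1/d}\big)$ with constant probability. Non-convex losses are treated by \citet{ssg24}. The lower bounds in these works concern constant failure probability, and all machines are honest.

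The dependence of the minimax error on the confidence level has been studied for centralized problems \citep{dllo16,mvs24}. For faulty machines, \citet{yin18} showed that a Byzantine fraction $\alpha$ costs about $\alpha/\sqrt n$ in fixed dimension when many rounds are allowed. They also gave a one-round method for quadratic losses. \citet{csu21} found that local privacy amplifies the effect of false messages, and \citet{asz21} found the same for short messages. In learning a distribution on $S\ge2^b$ symbols from one sample per user, a corrupted fraction $\alpha$ costs $\tilde\Theta(\alpha\sqrt{S/2^b})$, and random hashing attains this. These two works are the closest precedents for our dependence on $k$.

\subsection{Our contributions}
We determine the optimal error as a function of $m,n,b,L$ and $k$, up to logarithmic factors. The answer reflects two separate requirements. A machine can locate $\theta^*$ only within a region of side about $n^{-1/2}$, and at accuracy $\epsilon$ this region has $N\approx(\sqrt n\,\epsilon)^{-d}$ cells. The known requirement is that the server receive enough bits to describe all cells, so $mb\gtrsim N$. The new requirement is that each signal carry enough statistical evidence about the one cell that matters. We show that this evidence is $O(nb/N)$ in squared Hellinger distance, and that it must be of order at least $\beta^2$.

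MRE supplies evidence of order only $1/N$, because each of its signals concerns a single cell. We prove that this limits every encoder that examines its functions at a few points. Our algorithm gains the missing factor $n$ by sending linear combinations of all the multi-resolution coefficients. As an example, take $d=4$ and $n=\sqrt m$. With $O(\log m)$ bits per signal, the error $O(m^{-1/4}n^{-1/2})$ then holds with probability $1-e^{-\sqrt m}$, despite about $m^{3/4}$ forged signals. Neither exponent of $m$ can be raised. For $n=1$, in contrast, the quasi-polynomial failure probability of MRE cannot be improved beyond the power of the logarithm.

Several ingredients come from earlier work. The tree of gradient differences is that of \citet{ssg19}. The term $(mb)^{-1/d}$, and the idea of proving it by recovering the gradient on a whole neighborhood, are due to \citet{ssg21}; we include a short proof for completeness. Hiding a biased coin among many others is also the idea of the lower bound of \citet{ssg24}. We use the Fisher information bound of \citet{bho20}, the mixture argument of \citet{cgr18}, $\ell_1$ decoding \citep{ct05}, random sign sketches \citep{ams99}, clipped means (see \citealp{lm21}), and the seed-shortening idea of \citet{newman91}.

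\subsection{Outline}
Section~\ref{sec:def} fixes the model. Section~\ref{sec:main} states the lower bounds and describes the algorithm. Section~\ref{sec:disc} discusses limitations and open questions. The proofs are in the appendices.

\section{Problem Definition}\label{sec:def}
Let $\Theta=[-1,1]^d$, let $P$ be a distribution on a collection $\F$ of functions on $\Theta$, and let $F(\theta)=\E_{f\sim P}[f(\theta)]$. We work under the conditions of \citet{ssg19}.

\begin{assumption}\label{ass}
The collection $\F$ and the distribution $P$ satisfy the following.
\begin{itemize}
\item $\F$ consists of all differentiable convex $f$ with $|f(\theta)|\le\sqrt d$, $\|\nabla f(\theta)\|\le1$ and $\|\nabla f(\theta)-\nabla f(\theta')\|\le\|\theta-\theta'\|$ on $\Theta$.
\item For a given $\lambda>0$ and all $\theta,\theta'\in\Theta$, we have $F(\theta')\ge F(\theta)+\nabla F(\theta)^T(\theta'-\theta)+\lambda\|\theta'-\theta\|^2$.
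\item The minimizer $\theta^*$ of $F$ is an interior point of $\Theta$.
\end{itemize}
\end{assumption}

An algorithm consists of an encoder and a decoder. Every honest machine draws $n$ independent functions from $P$ and applies the same encoder, with private coins, to produce a signal of $b\ge1$ bits. The decoder maps the $m$ signals to an estimate $\hat\theta$.

A \emph{$k$-attack} selects at most $k$ machines and replaces their signals by arbitrary strings. The attack may be randomized and may depend on $P$ and on the algorithm. It is independent of the samples and coins of the machines; that is, faulty machines may collude but do not overhear the honest ones.

An algorithm is \emph{$(\epsilon,L,k)$-reliable} if
\[
\Pr\big(\|\hat\theta-\theta^*\|>\epsilon\big)\le e^{-L}
\]
for every $P$ satisfying Assumption~\ref{ass} and every $k$-attack. Throughout, $3\le L\le m$ and $0\le k\le m$, and we write
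\begin{equation}\label{eq:Psi}
\beta\triangleq\sqrt{\frac Lm}+\frac km,\qquad
\Psi(\beta,b)\triangleq\frac1{\sqrt n}\left[\beta+\frac1{(mb)^{1/d}}+\Big(\frac{\beta^2}{nb}\Big)^{1/d}\right].
\end{equation}
Logarithms are natural, and unmarked norms are Euclidean. The letters $c,c',C$ denote positive constants that depend only on $d$ and $\lambda$ and may change between occurrences. All lower bounds assume $\lambda\le1/(12\sqrt d)$. Assumption~\ref{ass} itself forces $\lambda=O(1/\sqrt d)$.

\section{Lower Bounds, Algorithm and Main Results}\label{sec:main}
We first treat a restricted class of encoders that includes MRE. We then give the lower bound for arbitrary encoders, and finally an algorithm that meets it.

\subsection{Encoders that examine few points}
Call an encoder \emph{$q$-local} if it accesses its functions only through at most $q$ adaptive queries. A query specifies a point, either explicitly or as a minimizer of the sum of a nonempty subset of the samples. The answer is that point, together with the values and gradients of all $n$ functions there. MRE is $3$-local, since it examines a local minimizer, a random grid point, and the parent of that grid point.

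\begin{proposition}\label{prop:local}
For every $b$, an $(\epsilon,L,k)$-reliable algorithm with a $q$-local encoder has
\[
\epsilon\ \ge\ \frac c{\sqrt n}\Big(\frac{L+k}{mq}\Big)^{1/d}.
\]
\end{proposition}
Appendix~\ref{app:local} contains the proof. We move the minimizer by a small bump that only a fraction $O(q/N)$ of the machines notice. It follows that no choice of grids, level probabilities or decoder lets MRE keep the error $\tilde O(m^{-1/d}n^{-1/2})$ with more than poly-logarithmic $L+k$.

\subsection{The main lower bound}
\begin{theorem}\label{th:lower}
For all $d,n,b\ge1$, every $(\epsilon,L,k)$-reliable algorithm has $\epsilon\ge c\,\Psi(\beta,b)$.
\end{theorem}
The proof, in Appendix~\ref{app:lower}, places $N$ bumps with random signs in a cube of side $n^{-1/2}$. A random linear term selects the bump that determines $\theta^*$, and a single machine can hardly tell which one it is. A $b$-bit signal has total Fisher information $O(nb)$ about the $N$ sign biases. Hence, for some bump, reversing the bias changes the law of the signal by only $O(nb/N)$ in squared Hellinger distance, even when that bump is the selected one.

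The limit on confidence does not come from the machines being identical.

\begin{proposition}\label{prop:shared}
Suppose that the machines may use different encoders and may share unlimited randomness with each other and with the server. Then every $(\epsilon,L,0)$-reliable algorithm has
\[
\epsilon\ \ge\ \frac c{\sqrt n}\left[\sqrt{\frac Lm}+\Big(\frac{L}{mnb^2\log(en)}\Big)^{1/d}\right].
\]
\end{proposition}
Appendix~\ref{app:shared} contains the proof. For $b=O(\log mn)$, these two terms agree with the first and third terms of Theorem~\ref{th:lower} up to logarithmic factors.

\subsection{The matching algorithm}\label{sec:alg}
We call the algorithm \emph{Coded MRE}. The server first recovers all the multi-resolution coefficients roughly, from an error-correcting code over the reals. It then subtracts this rough estimate from random sketches of the coefficients. The residuals are small, so they can be clipped at a low level, and no single signal has much influence.

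The constants $R,C_1,C_2$ (large) and $c_1$ (small) depend only on $d$ and $\lambda$, and are fixed in the proof. Let
\[
\beta'\triangleq\sqrt{\frac Lm}+\frac km\log^{3/2}\frac mk,\qquad r\triangleq\frac R{\sqrt n},\qquad w_0\triangleq\Big\lfloor\frac b{C_1\log mn}\Big\rfloor,
\]
where the second term of $\beta'$ is zero if $k=0$. Let $t$ be the largest integer with
\begin{equation}\label{eq:t}
2^{td}\le\min\big\{c_1mw_0,\ nw_0/\beta'^2,\ m^{d/2}\big\}.
\end{equation}

\paragraph{The coefficients.}
Let $G$ be the set of points of $2r\mathbb Z^d$ within $\ell_\infty$-distance $r$ of $\Theta$. For $s\in G$, consider the box $W_s=\{\theta\in\Theta:\|\theta-s\|_\infty\le2r\}$. Halving every side $l$ times gives $2^{ld}$ sub-boxes, whose centers form \emph{level $l$}. Let $p_0$ be the center of $W_s$, and call the points of level $t$ \emph{leaves}. A point $p$ of level $l\ge1$ has a parent $p'$ at level $l-1$, with $\|p-p'\|\le2\sqrt d\,r2^{-l}$.

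Put $\gamma_l=2^{l(d/2-1)}$ and $\Lambda=\sum_{l=1}^t\gamma_l$. For a function $f$, let $\Delta(f)$ be the concatenation of the vectors
\[
\gamma_l^{-1/2}\big(\nabla f(p)-\nabla f(p')\big),\qquad p\text{ in level }l,\quad 1\le l\le t.
\]
We pad it with zeros so that its length $N$ is a power of two, with $\sum_{l=1}^t2^{ld}\le N\le4d\,2^{td}$. The map $\Delta$ is linear and depends on $s$. Since $2^{ld}4^{-l}/\gamma_l=\gamma_l$, every $f\in\F$ satisfies
\begin{equation}\label{eq:B}
\|\Delta(f)\|\le B\triangleq2r\sqrt{d\Lambda}.
\end{equation}
Consider a leaf $p$ and a coordinate $j\le d$. For each $l\ge 1$, let $u_{p,j}\in\R^N$ have the entry $\gamma_l^{1/2}$ at coordinate $j$ of the level-$l$ point on the path from $p_0$ to $p$. Its other entries are zero. Telescoping gives
\begin{equation}\label{eq:tele}
\partial_jf(p)=\partial_jf(p_0)+\ip{u_{p,j}}{\Delta(f)},\qquad\|u_{p,j}\|^2=\Lambda .
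\end{equation}

\paragraph{The codes.}
Two fixed objects are built into the algorithm. The first is a $2N\times N$ matrix $K$ such that, for all $v\in\R^N$,
\begin{equation}\label{eq:kashin}
\|Kv\|=\|v\|,\qquad\|Kv\|_1\ge\kappa\sqrt{2N}\,\|v\|.
\end{equation}
By a theorem of \citet{kashin77}, such a matrix exists for every $N$, with an absolute constant $\kappa>0$. Let $w$ be the largest power of two not exceeding $\min\{w_0,N\}$. We split the rows of $K$ into $J=2N/w$ blocks $K_1,\dots,K_J$ of $w$ rows each.

The second is a list $\A$ of vectors in $\{\pm1\}^N$ with $\log|\A|\le C\log m$. A uniformly random $a\in\A$ satisfies, for all $v\in\R^N$ and $\tau>0$,
\begin{equation}\label{eq:list}
\E[aa^T]=\mathrm{Id},\qquad\Pr\big(|\ip av|>\tau\|v\|\big)\le2e^{-\tau^2/2}+\zeta,\qquad\zeta\triangleq\frac1{mN^2}.
\end{equation}
Lemma~\ref{lem:list} shows that such a list exists.

\paragraph{The signal.}
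Machine $i$ splits its samples into three groups, the first two of size $\lfloor n/3\rfloor$. Its signal has three parts $(s,\Gamma,\Sigma)$.
\begin{itemize}
\item Part $s$: Let $\theta^i$ minimize the average of the first group, with $\theta^i=0$ if $n\le2$. Then $s$ is a point of $G$ nearest to $\theta^i$ in $\ell_\infty$. The other two parts use the box $W_s$.
\item Part $\Gamma$: Let $\bar\Delta^i$ be the average of $\Delta(f)$ over the second group, with $\bar\Delta^i=0$ if $n\le2$. The machine picks $\nu\in\{1,\dots,J\}$ uniformly, and reports $\nu$ and $K_\nu\bar\Delta^i$.
\item Part $\Sigma$: Let $\hat F^i$ be the average of the third group. The machine draws $a^i_1,\dots,a^i_w$ independently and uniformly from $\A$. It reports their positions in $\A$, the numbers $y^i_\iota=\ip{a^i_\iota}{\Delta(\hat F^i)}$, and the vector $g^i=\nabla\hat F^i(p_0)$.
\end{itemize}
Real numbers are rounded to accuracy $1/(Nmn)$. They have magnitude at most $\max\{1,\sqrt NB\}$, and $\Lambda\le N\le4dm^{d/2}$. Thus the signal has at most $C_1w\log mn\le b$ bits for a suitable $C_1$.

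\paragraph{The server.}
Malformed strings are replaced by a fixed valid signal. The server finds a most frequent label $s^*$ and keeps only the set $I$ of signals with that label. Let $m^*=|I|$.

For each row of $K$, the server takes a median of the values reported for that row, or zero if there are none. This gives a vector $\bar y\in\R^{2N}$, from which it computes the rough estimate
\[
\tilde\Delta\in\operatorname*{argmin}_{v\in\R^N}\|Kv-\bar y\|_1 .
\]
For each leaf $p$, coordinate $j$ and signal $i\in I$, it forms
\begin{equation}\label{eq:Z}
Z^i_{p,j}=g^i_j+\ip{u_{p,j}}{\tilde\Delta}+\frac1w\sum_{\iota=1}^w\ip{a^i_\iota}{u_{p,j}}\big(y^i_\iota-\ip{a^i_\iota}{\tilde\Delta}\big).
\end{equation}
Let
\[
V=\frac1{\sqrt n}\Big(1+\frac\Lambda{\sqrt{nw}}\Big),\qquad
\ell=\min\Big\{\log m,\ 2\log\frac mk\Big\},\qquad
T=V\min\Big\{\sqrt{\frac mL},\ C_2\ell^{3/2}\Big\},
\]
with $\ell=\log m$ if $k=0$. Writing $\clip_T$ for the projection onto $[-T,T]$, the server sets
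\[
\hat\nabla_jF(p)=\frac1{m^*}\sum_{i\in I}\clip_T\big(Z^i_{p,j}\big).
\]
The output $\hat\theta$ is a leaf that minimizes $\|\hat\nabla F(p)\|$.

\begin{theorem}\label{th:upper}
There are constants $c$ and $C$ with the following property. Suppose that $b\ge C\log mn$, $\log m\le L\le cm$ and $k\le cm$. If $d\ne2$, Coded MRE is $(\epsilon,L,k)$-reliable with
\[
\epsilon=C\,\Psi\Big(\beta',\frac b{\log mn}\Big).
\]
If $d=2$, the same holds with $\epsilon$ multiplied by $\log m$.
\end{theorem}
Appendix~\ref{app:upper} contains the proof. Outside an event of probability $e^{-\Omega(m)}$, the box $W_{s^*}$ contains $\theta^*$ and the error of $\tilde\Delta$ is $O(B/\sqrt n)$. Each honest $Z^i_{p,j}$ is then an unbiased estimate of $\partial_jF(p)$ of size $O(V)$, and the clipped mean has error $O(\beta'V)$.

The two theorems tell how much can be demanded of an algorithm with the accuracy of MRE.

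\begin{corollary}\label{cor}
Let $d\ge3$, $L^*=\min\{n,m^{1-2/d}\}$ and $k^*=\sqrt{mL^*}=\min\{\sqrt{mn},m^{1-1/d}\}$.
\begin{itemize}
\item[(a)] If $m\ge C$, $n\ge\log m$ and $b\ge C\log mn$, then Coded MRE is $\big(Cm^{-1/d}n^{-1/2},\,L^*,\,\lfloor k^*/\log^{3/2}m\rfloor\big)$-reliable.
\item[(b)] If any algorithm is $(Am^{-1/d}n^{-1/2},L,k)$-reliable for some $A\ge1$, then $L\le CA^db\,L^*$ and $k\le C\sqrt{A^db}\,k^*$.
\end{itemize}
\end{corollary}
For (a), apply Theorem~\ref{th:upper} and note that $\beta'\le2\sqrt{L^*/m}$. For (b), the first and third terms of Theorem~\ref{th:lower} give $m\beta^2\le CA^2m^{1-2/d}$ and $m\beta^2\le CA^dnb$, while $L+k^2/m\le m\beta^2$.

\section{Discussion}\label{sec:disc}
Without faults, our results describe the tail of the optimal one-shot estimator. Let $\delta$ be below a small constant, and above $m^{-1/2}+(mb)^{-1/d}$ by a poly-logarithmic factor. For $d\ge3$ and $b\ge C\log mn$, the smallest worst-case probability of an error larger than $\delta/\sqrt n$ is
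\[
\exp\Big(-\tilde\Theta\big(m\min\{\delta^2,\ nb\,\delta^d\}\big)\Big).
\]
The first exponent is that of centralized learning, and the second is the cost of communication. Local samples therefore help twice: they shrink the region that must be described, and they increase the evidence that one bit can carry.

With a fraction $\alpha$ of forged signals, the error stays above a constant times $n^{-1/2}(\alpha^2/(nb))^{1/d}$ for every $m$. For $d\ge3$ and small $\alpha$, this is much larger than the multi-round cost $\alpha/\sqrt n$.

Some questions remain. The upper bound uses the independence of the attack from the honest signals. The lower bound also applies to attackers who read those signals, but we do not know whether it is tight for them. Our bounds differ by logarithmic factors, and their constants may grow exponentially with $d$. Coded MRE needs to know $L$ and $k$, and we obtain $K$ and $\A$ from existence arguments. Finally, for distinct encoders with long signals, we do not know whether $b^2$ in Proposition~\ref{prop:shared} can be replaced by $b$.

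\newpage
\section*{\centering Appendices}
\appendix

\section{Proof of Proposition~\ref{prop:local}}\label{app:local}
We begin with a family of losses and two lemmas that serve all three lower bounds.

Fix a smooth $\phi:\R^d\to\R$, compactly supported in the open unit ball, such that $|\phi|$, $\|\nabla\phi\|$ and the operator norm of $\nabla^2\phi$ are at most $1/2$, and
\[
\phi(y)=c_0y_1\quad\text{for }\|y\|\le1/2,
\]
where $c_0\in(0,1/2]$. It is obtained by multiplying $y_1$ by a cutoff function and scaling down.

For an integer $M\ge1$, let $N=M^d$ and $\rho=1/(2M\sqrt n)$. Partition the cube $[-1/(2\sqrt n),1/(2\sqrt n)]^d$ into $N$ cubes of side $2\rho$, with centers $h_1,\dots,h_N$. The functions $\phi_j(\theta)=\rho^2\phi((\theta-h_j)/\rho)$ have disjoint supports. For $x\in\{\pm1\}^d$ and $z\in[-1,1]^N$, define
\[
f_{x,z}(\theta)=\frac1{3\sqrt d}\Big(\frac12\|\theta\|^2-x^T\theta+\sum_{j=1}^Nz_j\phi_j(\theta)\Big).
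\]
The eigenvalues of its Hessian lie in $[1/(6\sqrt d),1/(2\sqrt d)]$. On $\Theta$, we have $\|\nabla f_{x,z}\|\le(2\sqrt d+1/4)/(3\sqrt d)\le1$ and $|f_{x,z}|\le(3d/2+1/8)/(3\sqrt d)\le\sqrt d$. So $f_{x,z}\in\F$, and every mixture of these functions is strongly convex with $\lambda=1/(12\sqrt d)$.

If $\E[x]=h_j$ and $\E[z]=v$, the gradient of the expected loss vanishes at the interior point
\begin{equation}\label{eq:min}
\theta^*=h_j-c_0\rho\,v_j\,e_1 ,
\end{equation}
because $\nabla\phi_j=c_0\rho\,e_1$ within distance $\rho/2$ of $h_j$. Hence Assumption~\ref{ass} holds.

In all our distributions, $x$ has independent coordinates and is independent of $z$. Let $X\in\{\pm1\}^{dn}$ collect the $n$ vectors $x$ of one machine, and let $\pi_j$ be its law when $\E[x]=h_j$. The first lemma says that $X$ reveals little about $j$.

\begin{lemma}\label{lem:overlap}
There is a probability distribution $\bar\pi$ such that $\pi_j\le3^d\bar\pi$ for all $j$.
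\end{lemma}

For distributions $Q$ and $Q'$, let $\aff(Q,Q')=\int\sqrt{dQ\,dQ'}$ and $H^2(Q,Q')=2-2\aff(Q,Q')$. We use the standard facts that $H^2$ is jointly convex, is subadditive over products, and does not increase under processing, and that $H^2/2\le\TV\le H$.

\begin{lemma}\label{lem:two}
Consider an $(\epsilon,L,k)$-reliable algorithm. Let $P$ and $P'$ satisfy Assumption~\ref{ass}, and let $Q$ and $Q'$ be the corresponding laws of an honest signal. Then $\epsilon$ is at least half the distance between the two minimizers if any of the following holds:
\begin{itemize}
\item[(a)] with no attack, the two laws of everything the server sees have affinity at least $e^{-L/4}$;
\item[(b)] $H^2(Q,Q')\le L/(4m)$;
\item[(c)] $\TV(Q,Q')\le k/(4m)$.
\end{itemize}
Part (a) also applies in the model of Proposition~\ref{prop:shared}.
\end{lemma}
Both lemmas are proved in Appendix~\ref{app:l12}.

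Now fix a $q$-local encoder. For each $j$, compare two distributions with $\E[x]=h_j$. Under the first, $z=0$. Under the second, $z$ is the $j$th standard basis vector. By \eqref{eq:min}, their minimizers are $c_0\rho$ apart.

Run the encoder in both cases with the same $X$ and the same coins. Let $\mathcal H_j$ be the event that the run with $z=0$ queries a point in the support of $\phi_j$. Outside $\mathcal H_j$ the two runs coincide, by induction over the queries. Indeed, values and gradients agree off that support. Also, a minimizer that lies off the support still satisfies the first-order optimality condition after $\phi_j$ is added, and minimizers are unique.

The run with $z=0$ is a function of $X$ and the coins that does not depend on $j$, and at most $q$ of the events $\mathcal H_j$ occur in it. Lemma~\ref{lem:overlap} therefore gives
\[
\sum_j\Pr_{X\sim\pi_j}(\mathcal H_j)\le3^d\sum_j\Pr_{X\sim\bar\pi}(\mathcal H_j)\le3^dq .
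\]
For some $j$, the two signal laws are thus within total variation distance $3^dq/N$. With $M=\lceil(16\cdot3^dqm/(L+k))^{1/d}\rceil$, this distance is at most $\max\{L,k\}/(8m)$. Then (b) or (c) of Lemma~\ref{lem:two} holds, and $\epsilon\ge c_0\rho/2=c_0/(4M\sqrt n)$. The number inside the ceiling is at least one, so rounding up at most doubles it. Proposition~\ref{prop:local} follows.

\section{Proof of Theorem~\ref{th:lower}}\label{app:lower}
It suffices to bound $\epsilon$ below by a constant multiple of each of the three terms of $\Psi$. Since $\beta\le2\max\{\sqrt{L/m},k/m\}$, condition (b) or (c) of Lemma~\ref{lem:two} holds whenever
\begin{equation}\label{eq:Hbeta}
H(Q,Q')\le\beta/8 .
\end{equation}

Let $P_{j,v}$ be the law of $f_{x,z}$ when $\E[x]=h_j$ and $z$ has independent $\pm1$ coordinates with mean $v\in[-1,1]^N$. Let $Q_{X,v}$ be the law of an honest signal given $X$. It does not depend on $j$, and the law of the signal under $P_{j,v}$ is $\sum_X\pi_j(X)Q_{X,v}$.

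\paragraph{The third term.}
Write $v^{j\pm}$ for $v$ with its $j$th coordinate replaced by $\pm1/2$. For $\tau\in(0,1]$ and a law $Q$ on signals, let $Q^{[\tau]}(y)=Q(y)^\tau/\sum_{y'}Q(y')^\tau$.

\begin{lemma}\label{lem:fisher}
For every $b$-bit encoder, every $X$ and every $\tau\in(0,1]$, a uniformly random $v\in[-1/2,1/2]^N$ satisfies
\[
\E_v\sum_{j=1}^NH^2\Big(Q^{[\tau]}_{X,v^{j-}},\,Q^{[\tau]}_{X,v^{j+}}\Big)\le\tau nb .
\]
\end{lemma}
The lemma is proved in Appendix~\ref{app:l3}. Here we need only $\tau=1$, which is an integrated form of the Fisher information bound of \citet{bho20}.

Let $H_j(v)$ be the Hellinger distance between the signal laws under $P_{j,v^{j-}}$ and $P_{j,v^{j+}}$. By joint convexity and Lemmas~\ref{lem:overlap} and~\ref{lem:fisher},
\[
\E_v\sum_jH_j^2(v)\ \le\ 3^d\sum_X\bar\pi(X)\,\E_v\sum_jH^2\big(Q_{X,v^{j-}},Q_{X,v^{j+}}\big)\ \le\ 3^dnb .
\]
So some pair $(j,v)$ has $H_j^2(v)\le3^dnb/N$. By \eqref{eq:min}, the corresponding minimizers are $c_0\rho$ apart. Take $M=\lceil(64\cdot3^dnb/\beta^2)^{1/d}\rceil$, so that \eqref{eq:Hbeta} holds. The number inside the ceiling is at least one because $\beta\le2$. Hence
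\[
\epsilon\ge\frac{c_0}{4M\sqrt n}\ge\frac c{\sqrt n}\Big(\frac{\beta^2}{nb}\Big)^{1/d}.
\]

\paragraph{The first term.}
Let $z=0$, and compare $\E[x]=0$ with $\E[x]=\delta e_1$, where $\delta=\beta/(8\sqrt n)\le1/4$. The minimizers are $0$ and $\delta e_1$. The laws of one sample have squared Hellinger distance $2-\sqrt{1+\delta}-\sqrt{1-\delta}\le\delta^2$. The signal laws then satisfy $H^2\le n\delta^2$, which is \eqref{eq:Hbeta}. Hence $\epsilon\ge\beta/(16\sqrt n)$.

\paragraph{The second term.}
Suppose that $\epsilon<c_0\rho$, and draw $v$ uniformly from $\{\pm1\}^N$. Simulate $m'=100\cdot3^dm$ machines, with independent $X\sim\bar\pi$ and with $z=v$ in every sample. We show that their signals and their values of $X$ nearly determine $v$.

Fix $j$, and keep each simulated machine with probability $\pi_j(X)/(3^d\bar\pi(X))$. The number kept is binomial with mean $100m$. By Chebyshev's inequality, it is below $m$ with probability less than $1/20$. Otherwise, given $v$, the first $m$ kept signals are distributed as in a run of the algorithm under $P_{j,v}$. Apply the decoder to them. By \eqref{eq:min}, the first coordinate of $h_j-\hat\theta$ has the sign of $v_j$, except with probability $e^{-L}<1/20$.

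Each $v_j$ can thus be guessed with error probability at most $1/10$. The $v_j$ are independent, so by Fano's inequality the signals and the values of $X$ carry at least $N/2$ bits of information about $v$. The values of $X$ are independent of $v$, so this information is at most $m'b$ bits. Hence $N\le200\cdot3^dmb$. Taking the smallest $M$ that violates this inequality gives $\epsilon\ge c_0\rho\ge cn^{-1/2}(mb)^{-1/d}$. Theorem~\ref{th:lower} is proved.

\section{Proof of Proposition~\ref{prop:shared}}\label{app:shared}
For the first term, use the pair with $\delta=\sqrt{L/m}/(8\sqrt n)$ from Appendix~\ref{app:lower}. The laws of all $mn$ samples have affinity at least $(1-\delta^2/2)^{mn}\ge e^{-L/4}$, so Lemma~\ref{lem:two}(a) applies.

For the second term, a bound on $H^2$ is not enough, because a few machines might have affinity close to zero. Fix an encoder and a value of $X$, and let
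\[
D_j(v)=-\log\aff\big(Q_{X,v^{j-}},Q_{X,v^{j+}}\big).
\]
We claim that
\begin{equation}\label{eq:D}
\E_v\sum_jD_j(v)\le2nb^2\log(en).
\end{equation}
Two signs with means $\pm1/2$ have affinity $\sqrt3/2$, so data processing gives $D_j\le n$. Also, $H^2=2(1-e^{-D})\ge\min\{D,1\}$. Lemma~\ref{lem:fisher} with $\tau=1$ therefore gives $\E_v\sum_j\min\{D_j,2b\}\le2nb^2$.

Now let $s\ge2b$ and $\tau=2b/s$, and abbreviate $Q_\pm=Q_{X,v^{j\pm}}$. Suppose that $H^2(Q_-^{[\tau]},Q_+^{[\tau]})\le1$. These two laws then have affinity at least $1/2$, so some signal $y$ satisfies
\[
\big(Q_-(y)Q_+(y)\big)^{\tau/2}\ \ge\ \big(Q_-^{[\tau]}(y)Q_+^{[\tau]}(y)\big)^{1/2}\ \ge\ 2^{-b-1}\ \ge\ e^{-2b}.
\]
The first inequality holds because the normalizing sums are at least one. It follows that $D_j\le2b/\tau=s$. By Lemma~\ref{lem:fisher}, the expected number of $j$ with $D_j>s$ is thus at most $2nb^2/s$. Integrating over $2b\le s\le n$ adds at most $2nb^2\log n$, which proves \eqref{eq:D}.

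Give the server all the values $X^1,\dots,X^m$ in addition to the signals and the shared randomness $\omega$. This can only lower the affinity. Given $\omega$ and these values, the signals are independent. The affinity of the two views under $P_{j,v^{j\pm}}$ is therefore
\[
\E\exp\Big(-\sum_{i=1}^mD^i_j(v)\Big)\ \ge\ \exp\Big(-\sum_{i=1}^m\E\,D_j^i(v)\Big),
\]
where $D^i_j$ refers to machine $i$, and the expectations are over $\omega$ and $X^i\sim\pi_j$. By Lemma~\ref{lem:overlap} and \eqref{eq:D}, some pair $(j,v)$ makes the last sum at most $2\cdot3^dmnb^2\log(en)/N$. This is at most $L/4$ for $M=\lceil(8\cdot3^dmnb^2\log(en)/L)^{1/d}\rceil$. Lemma~\ref{lem:two}(a) gives $\epsilon\ge c_0/(4M\sqrt n)$, as required.

\section{Proof of Theorem~\ref{th:upper}}\label{app:upper}
We analyze the three parts of the signal in turn. The constants are chosen in the order $R$, $C_1$, $c_1$, $C_2$. The constant $c$ of the theorem is chosen last, and small. Since $3\le L\le cm$ and $k\le cm$, we may assume that $m$ is large and that $\beta'$ and $k/m$ are small. In particular, $w_0,t,\ell\ge1$.

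\begin{lemma}\label{lem:list}
There is a list $\A$ that satisfies \eqref{eq:list} and has $\log|\A|\le C\log m$.
\end{lemma}

The attack is independent of the samples and coins, so we condition on it and treat it as fixed.

\begin{lemma}\label{lem:loc}
For a suitable $R$, with probability at least $1-e^{-c'm}$ we have $\theta^*\in W_{s^*}$ and $m^*\ge3^{-d}m/2$.
\end{lemma}
These two lemmas are proved in Appendix~\ref{app:l45}. Condition on the first groups of samples, and assume the event of Lemma~\ref{lem:loc}. This fixes $s^*$ and $I$. Let $\Delta^*=\Delta(F)$, computed on $W_{s^*}$, and let $\sigma=B/\sqrt n$.

\begin{lemma}\label{lem:pilot}
For a suitable $c_1$, with conditional probability at least $1-2e^{-c'm}$ we have $\|\tilde\Delta-\Delta^*\|\le C\sigma$.
\end{lemma}
The proof is in Appendix~\ref{app:l6}. Condition also on the parts $\Gamma$, and assume the event of Lemma~\ref{lem:pilot}. This fixes $\tilde\Delta$. The parts $\Sigma$ of the honest machines in $I$ use fresh samples and coins, so they remain i.i.d.

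Since $|\ip a{u_{p,j}}|\le\sqrt{N\Lambda}\le N$, rounding these parts changes each $Z^i_{p,j}$ by at most $2/(mn)\le2\beta'V$. The same bound then holds for each $\hat\nabla_jF(p)$. We may therefore analyze the unrounded values.

\begin{lemma}\label{lem:Z}
Fix a leaf $p$ and a coordinate $j$, and let $Z=Z^i_{p,j}$ for an honest $i\in I$. For a suitable $C_2$, under the above conditioning,
\[
\E Z=\partial_jF(p),\qquad\E Z^2\le CV^2,\qquad\Pr\big(|Z|>C_2\ell^{3/2}V\big)\le Ce^{-\ell}.
\]
\end{lemma}
The proof is in Appendix~\ref{app:l7}. The error of $\hat\nabla_jF(p)$ has three sources.
\begin{itemize}
\item \emph{Clipping.} The bias is at most $\E\big[|Z|\mathbf 1\{|Z|>T\}\big]$. If $T=V\sqrt{m/L}$, this is at most $\E Z^2/T\le CV\sqrt{L/m}$. If $T=C_2\ell^{3/2}V$, the Cauchy--Schwarz inequality bounds it by $CVe^{-\ell/2}=CV\max\{m^{-1/2},k/m\}$. In both cases it is at most $C\beta'V$.
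\item \emph{Forged signals.} The clipped mean over $I$ differs from the clipped mean over its honest members by at most $2kT/m^*\le C\beta'V$.
\item \emph{Sampling.} Let $L'=L+\log(4d\,2^{td})$. Then $L'\le CL$, by \eqref{eq:t} and $L\ge\log m$. The set $I$ has at least $m^*/2$ honest members. By Bernstein's inequality, except with probability $2e^{-L'}$, their clipped mean differs from its expectation by at most $C\big(V\sqrt{L'/m}+TL'/m\big)\le CV\sqrt{L/m}$.
\end{itemize}
Take a union bound over the $d\,2^{td}$ pairs $(p,j)$ and over the failures in Lemmas~\ref{lem:loc} and~\ref{lem:pilot}. Except with probability $e^{-L}/2+3e^{-c'm}\le e^{-L}$, we obtain $\theta^*\in W_{s^*}$ and
\[
\|\hat\nabla F(p)-\nabla F(p)\|\le C\beta'V\quad\text{for all leaves }p.
\]
Some leaf $p^*$ is within $2\sqrt d\,r2^{-t}$ of $\theta^*$, and so $\|\nabla F(p^*)\|\le2\sqrt d\,r2^{-t}$. Strong convexity and the choice of $\hat\theta$ give
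\begin{equation}\label{eq:final}
2\lambda\|\hat\theta-\theta^*\|\le\|\nabla F(\hat\theta)\|\le\|\nabla F(p^*)\|+C\beta'V
\le\frac C{\sqrt n}\Big(2^{-t}+\beta'+\frac{\beta'\Lambda}{\sqrt{nw}}\Big).
\end{equation}

It remains to bound the last term. If $d=1$, then $\Lambda\le C$. If $d=2$, then $\Lambda=t\le\log m$. If $d\ge3$, then $\Lambda\le C2^{t(d/2-1)}$, and there are two cases. Either $w=N\ge2^{td}$, and then $\Lambda/\sqrt{nw}\le C$. Or $w\ge w_0/2$, and then \eqref{eq:t} gives $\beta'\Lambda/\sqrt{nw}\le C2^{-t}$.

Finally, the maximality of $t$ gives
\[
2^{-t}\le2\max\Big\{(c_1mw_0)^{-1/d},\ \big(\beta'^2/(nw_0)\big)^{1/d},\ m^{-1/2}\Big\}.
\]
We have $m^{-1/2}\le\beta'$ and $w_0\ge b/(2C_1\log mn)$. Substituting in \eqref{eq:final} proves Theorem~\ref{th:upper}.

\section{Proofs of Lemmas~\ref{lem:overlap} and~\ref{lem:two}}\label{app:l12}
\paragraph{Lemma~\ref{lem:overlap}.}
Let $\mu_h$ be the law of $n$ independent signs with mean $h$, and let $h_0=1/(2\sqrt n)$. The Fisher information of this family is $n/(1-h^2)$. By the Cauchy--Schwarz inequality, $\sum_y|\partial_h\mu_h(y)|\le2\sqrt n$ for $|h|\le h_0$. Hence
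\[
\sum_y\max_{|h|\le h_0}\mu_h(y)\le\sum_y\Big(\mu_0(y)+\int_{-h_0}^{h_0}|\partial_h\mu_h(y)|\,dh\Big)\le3 .
\]
Each $\pi_j$ is a product of $d$ such laws, so $\sum_X\max_j\pi_j(X)\le3^d$. Take $\bar\pi$ proportional to $\max_j\pi_j$.

\paragraph{Lemma~\ref{lem:two}.}
Suppose that $\epsilon$ is less than half the distance between the minimizers. No output is then accurate for both distributions. So the two failure probabilities sum to at least $1-\TV\ge\aff^2/2$, where both quantities refer to the server's view.

Under (a), one failure probability is at least $e^{-L/2}/4$. This exceeds $e^{-L}$ because $L\ge3$, a contradiction. Condition (b) implies (a), since $(1-H^2/2)^m\ge e^{-mH^2}$ for $H^2\le1/4$.

Under (c), let $\delta=\TV(Q,Q')$. The case $\delta=0$ is covered by (b), so assume $\delta>0$. Corrupt each machine independently with probability $\delta/(1+\delta)$. A corrupted machine draws its signal from $(Q'-Q)_+/\delta$ under $P$, and from $(Q-Q')_+/\delta$ under $P'$. In both cases the signals are i.i.d.\ with law $\max\{Q,Q'\}/(1+\delta)$. So one failure probability is at least $1/2$.

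By Markov's inequality, more than $k$ machines are selected with probability at most $1/4$. Cancel the attack on that event. The result is a $k$-attack with failure probability at least $1/4>e^{-L}$, again a contradiction.

\section{Proof of Lemma~\ref{lem:fisher}}\label{app:l3}
We drop $X$ from the notation. Each $Q_v(y)$ is a polynomial in $v$. The support of $Q_v$ is the same for all $v\in[-1/2,1/2]^N$, and we restrict $y$ to it.

The score of the machine's sign vectors $z^1,\dots,z^n$ is the vector $S$ with entries $S_j=\sum_{i=1}^n(z^i_j-v_j)/(1-v_j^2)$. The summands are independent and centered, and each ranges over an interval of length at most $8/3$. Hoeffding's lemma gives $\E e^{\ip aS}\le e^{n\|a\|^2}$ for all $a\in\R^N$.

Let $g_y=\nabla_v\log Q_v(y)$, which equals $\E[S\mid\text{the signal is }y]$. By Jensen's inequality, $Q_v(y)e^{\ip a{g_y}}\le e^{n\|a\|^2}$. Taking $a=g_y/(2n)$ gives
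\begin{equation}\label{eq:score}
\|g_y\|^2\le4n\log\frac1{Q_v(y)} .
\end{equation}

Write $\E^{[\tau]}$ for expectation under $Q_v^{[\tau]}$. We have $\nabla_v\log Q_v^{[\tau]}(y)=\tau(g_y-\E^{[\tau]}g)$. Also $Q_v^{[\tau]}(y)\le Q_v(y)^\tau$, since the normalizing sum is at least one. By \eqref{eq:score}, the Fisher information matrix $\mathcal I(v)$ of the family $Q_v^{[\tau]}$ satisfies
\[
\operatorname{tr}\mathcal I(v)\le\tau^2\,\E^{[\tau]}\|g_y\|^2\le4n\tau\,\E^{[\tau]}\log\frac1{Q_v(y)^\tau}\le4n\tau\,\E^{[\tau]}\log\frac1{Q_v^{[\tau]}(y)}\le4n\tau b .
\]
The last step bounds the entropy of a law on at most $2^b$ points.

The segment from $v^{j-}$ to $v^{j+}$ has length one. The Cauchy--Schwarz inequality along it gives
\[
H^2\big(Q^{[\tau]}_{v^{j-}},Q^{[\tau]}_{v^{j+}}\big)\le\int_{-1/2}^{1/2}\sum_y\Big(\partial_{v_j}\sqrt{Q_v^{[\tau]}(y)}\Big)^2dv_j=\frac14\int_{-1/2}^{1/2}\mathcal I_{jj}(v)\,dv_j .
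\]
Averaging over the other coordinates and summing over $j$ proves the lemma.

\section{Proofs of Lemmas~\ref{lem:list} and~\ref{lem:loc}}\label{app:l45}
\paragraph{Lemma~\ref{lem:list}.}
Half-spaces in $\R^N$ have VC dimension $N+1$. By the uniform convergence theorem of \citet{vc71}, there is a list $\A_0$ of $O(N\zeta^{-2}\log(N/\zeta))$ sign vectors on which the frequency of every half-space is within $\zeta/2$ of its probability under the uniform law on $\{\pm1\}^N$. With Hoeffding's inequality, this gives the tail bound in \eqref{eq:list} for $\A_0$.

Let $\A$ list all entrywise products $a\odot h$, where $a\in\A_0$ and $h$ is a row of the $N\times N$ Hadamard matrix. For each $a$, averaging over $h$ gives the identity as second moment matrix. For each $h$, the tail bound persists because $\ip{a\odot h}v=\ip a{h\odot v}$ and $\|h\odot v\|=\|v\|$. Finally, $|\A|=N|\A_0|$ is polynomial in $m$.

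\paragraph{Lemma~\ref{lem:loc}.}
We first show that, for large $R$, every honest machine satisfies
\begin{equation}\label{eq:loc}
\Pr\big(\|\theta^i-\theta^*\|>r\big)\le3^{-d}/10 .
\end{equation}
For $n\le2$, the probability is zero once $R\ge2\sqrt d$. For $n\ge3$, the first group has at least $n/5$ samples. Let $\bar F$ be their average.

Suppose that $\|\theta^i-\theta^*\|>r$, and let $\theta$ be the point at distance $r$ from $\theta^*$ on the segment towards $\theta^i$. The convex function $\bar F$ does not increase along this segment, so $\nabla\bar F(\theta)^T(\theta-\theta^*)\le0$. Strong convexity gives $\nabla F(\theta)^T(\theta-\theta^*)\ge2\lambda r^2$. Hence $\|\nabla\bar F(\theta)-\nabla F(\theta)\|\ge2\lambda r$.

Fix in advance a $(\lambda r/2)$-net of $\{\theta\in\Theta:\|\theta-\theta^*\|\le r\}$ with at most $(1+4/\lambda)^d$ points. The map $\nabla\bar F-\nabla F$ is $2$-Lipschitz, so its norm is at least $\lambda r$ at some point of the net. At each fixed point, its expected squared norm is at most $5/n$. The probability in \eqref{eq:loc} is therefore at most $5(1+4/\lambda)^d/(\lambda R)^2$, which proves \eqref{eq:loc} for large $R$.

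Call a label $s$ good if $\theta^*\in W_s$. There are at most $3^d$ good labels, and a machine with $\|\theta^i-\theta^*\|\le r$ sends a good label. By Hoeffding's inequality, with probability at least $1-e^{-c'm}$, at most $3^{-d}m/5$ honest machines send a label that is not good. We may assume $k\le3^{-d}m/10$. Then the labels that are not good occur at most $0.3\cdot3^{-d}m$ times in total, and some good label occurs at least $0.9\cdot3^{-d}m$ times. The lemma follows.

\section{Proof of Lemma~\ref{lem:pilot}}\label{app:l6}
Let $\eta=(\kappa/28)^2$ and $\mu=m^*/J$. We may assume $k\le\eta m^*$, so at least $m^*/2$ members of $I$ are honest. Either $w=N$ and $J=2$, or $w\ge w_0/2$ and $J\le16dc_1m$ by \eqref{eq:t}. For small $c_1$ and large $m$, we thus have $J\le\eta m^*/32$.

\paragraph{Most reports are accurate.}
By \eqref{eq:B}, $\E\|\bar\Delta^i-\Delta^*\|^2\le5\sigma^2$. This includes the case $n\le2$, where $\bar\Delta^i=0$. Rounding changes each entry of a report by at most $1/(Nmn)\le\sigma/\sqrt{2N}$, since $\sigma\ge1/n$. The block $\nu$ is uniform and $\|Kv\|_1\le\sqrt{2N}\|v\|$. So the expected $\ell_1$ distance between an honest report and $K_\nu\Delta^*$ is at most $(\sqrt5+1)\sigma\sqrt{2N}/J$.

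Call a report \emph{bad} if it is forged or if this distance exceeds
\[
E_0=\frac{4\sigma\sqrt{2N}}{\eta J}.
\]
By Markov's inequality, an honest report is bad with probability at most $\eta$. By Hoeffding's inequality, there are at most $2\eta m^*+k\le3\eta m^*$ bad reports, except with probability $e^{-2\eta^2m^*}$. In that case, at most $48\eta J$ blocks receive more than $\mu/16$ bad reports.

\paragraph{Most blocks are covered.}
Suppose that more than $\eta J$ blocks each receive fewer than $\mu/4$ honest reports. Then some set of more than $\eta J$ blocks receives less than half its expected number of honest reports, and that expected number is at least $\eta m^*/2$. The Chernoff bound and a union bound over sets of blocks show that this has probability at most $2^Je^{-\eta m^*/16}\le e^{-\eta m^*/32}$.

\paragraph{Decoding.}
Outside these two exceptional events, all but $49\eta J$ blocks receive at least $\mu/4$ reports, of which at most a quarter are bad. Consider such a block, with $h$ reports. In each row, at least $h/2$ of the reported values are at least as far from the true value as the median is. At least $h/4$ of these come from reports that are not bad. Summing over the rows shows that the medians of this block have $\ell_1$ error at most $hE_0/(h/4)=4E_0$.

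Let $S$ be the set of rows in the remaining blocks, and let $y^\circ=\bar y-K\Delta^*$. Then
\[
|S|\le49\eta\cdot2N,\qquad\|y^\circ_{S^c}\|_1\le4JE_0=16\sigma\sqrt{2N}/\eta .
\]
Put $g=K(\tilde\Delta-\Delta^*)$. The definition of $\tilde\Delta$ gives $\|y^\circ-g\|_1\le\|y^\circ\|_1$. The triangle inequality, applied on $S$ and on $S^c$, turns this into
\[
\|g\|_1\le2\|g_S\|_1+2\|y^\circ_{S^c}\|_1 .
\]
By \eqref{eq:kashin}, the left side is at least $\kappa\sqrt{2N}\|\tilde\Delta-\Delta^*\|$, while
\[
2\|g_S\|_1\le2\sqrt{|S|}\,\|g\|\le\frac\kappa2\sqrt{2N}\,\|\tilde\Delta-\Delta^*\|.
\]
Therefore $\|\tilde\Delta-\Delta^*\|\le64\sigma/(\kappa\eta)$, which proves the lemma.

\section{Proof of Lemma~\ref{lem:Z}}\label{app:l7}
Write $u=u_{p,j}$ and $\xi=\Delta(\hat F^i)-\tilde\Delta$, and let
\[
U_\iota=\frac{\ip{a^i_\iota}u\ip{a^i_\iota}\xi}{\|u\|\,\|\xi\|},
\]
with $U_\iota=0$ if $\xi=0$. Given the samples, the $U_\iota$ are i.i.d. By \eqref{eq:list}, their conditional mean $\bar U$ satisfies $\|u\|\|\xi\|\bar U=\ip u\xi$. Thus \eqref{eq:tele} and \eqref{eq:Z} give
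\begin{equation}\label{eq:dec}
Z=\partial_j\hat F^i(p)+\sqrt\Lambda\,\|\xi\|\cdot\frac1w\sum_{\iota=1}^w(U_\iota-\bar U).
\end{equation}
In particular, $\E Z=\partial_jF(p)$. We bound the three random quantities in \eqref{eq:dec}.

First, $|\partial_jF(p)|\le\|p-\theta^*\|\le4\sqrt d\,r$, since both points lie in $W_{s^*}$. The third group has at least $n/3$ samples, and their gradients have norm at most one. Hence $\E(\partial_j\hat F^i(p))^2\le C/n$. By Hoeffding's inequality, $|\partial_j\hat F^i(p)|\le C\sqrt{\ell/n}$ except with probability $2e^{-\ell}$.

Second, \eqref{eq:B} and Lemma~\ref{lem:pilot} give $\E\|\xi\|^2\le C\sigma^2$. Changing one sample changes $\|\xi\|$ by at most $2B$ divided by the size of the group. By the bounded differences inequality, $\|\xi\|\le C\sqrt\ell\,\sigma$ except with probability $e^{-\ell}$.

Third, condition on the samples. We have $|U_\iota|\le N$, and \eqref{eq:list} gives $\Pr(|U_\iota|>s)\le4e^{-s/2}+2\zeta$ for all $s>0$. Integration gives $\E U_\iota^2\le32+2\zeta N^2\le34$. Let $U'_\iota=U_\iota\mathbf 1\{|U_\iota|\le2\log(1/\zeta)\}$. Then
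\[
\Pr(|U_\iota'|>s)\le6e^{-s/2}\ \text{ for all }s>0,\qquad
\Pr(U_\iota\ne U_\iota')\le6\zeta,\qquad
|\E U_\iota'-\bar U|\le6N\zeta .
\]
By Bernstein's inequality for sub-exponential variables, the average of the $U'_\iota$ is within $C(\sqrt{\ell/w}+\ell/w)$ of its mean, except with probability $2e^{-\ell}$. Since $w\le N$ and $\ell\le\log m$, we have $6w\zeta\le6e^{-\ell}$ and $6N\zeta\le6/\sqrt w$. It follows that
\[
\Big|\frac1w\sum_{\iota=1}^w(U_\iota-\bar U)\Big|\le\frac{C\ell}{\sqrt w}
\]
except with probability $8e^{-\ell}$.

Finally, $\sqrt\Lambda\,\sigma/\sqrt w=2\sqrt d\,r\Lambda/\sqrt{nw}\le CV$. Inserting the second moment bounds in \eqref{eq:dec} gives $\E Z^2\le C/n+C\Lambda\sigma^2/w\le CV^2$. Inserting the tail bounds gives $|Z|\le C_2\ell^{3/2}V$ except with probability $11e^{-\ell}$. This proves the lemma.

\end{document}
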